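# Filtered Good–Turing Estimation Attains Optimal Rates on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one trajectory of a Markov source reveals, for all $k$ at once, the stationary probability of the symbols seen exactly $k$ times. For a trajectory of length $n$, the best known total variation bound decays as $n^{-1/6}$, whereas independent data permit the exponent $1/4$. We close this gap. The minimax risk is $\Theta(\sqrt{\tau}\,n^{-1/4})$ for mixing times $\tau\le n^{1/6}/\ln^6 n$, with no logarithmic loss and no dependence on the alphabet. The rate is attained by FGT, a Good–Turing estimator that learns a Fourier filter for each symbol. For $\tau\le n^{1/13}$ it does so without knowing $\tau$. In that range, a tuned version also attains the optimal Kullback–Leibler risk $\widetilde\Theta(\tau/\sqrt n)$, which extends competitive distribution estimation to Markov data.

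## 1. Introduction

Language models and other predictors over large alphabets must assign probabilities to symbols they have seen rarely or never. A standard method groups the symbols by observed count, estimates the total probability of each group, and divides it evenly (Good, 1953). For independent data, a refinement of this method competes with an oracle that knows the distribution but must treat equal counts equally (Orlitsky & Suresh, 2015).

Text and other sequential data are dependent, and this breaks both ingredients of the optimal construction. Its analysis uses Poissonization to make the counts of different symbols independent, but in a Markov source one symbol may always follow another. Its estimator averages over neighboring counts, but a source that emits symbols in pairs leaves almost all odd counts empty.

Recent work handles dependence by deleting a window around each observation (Pananjady et al., 2024). For the whole vector of group probabilities, this gives the rate $n^{-1/6}$ (Nakul et al., 2025). To our knowledge, it has remained open whether the exponent $1/4$ survives dependence, even at constant mixing time.

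In this work, we show that it does. Our argument loosely resembles the approach that Zitouni et al. (2025) take to certify reinforcement learning policies. They bound the effect of a single transition on the statistic of interest, and then pay for dependence through the mixing time, using the inequality of Paulin (2015). We bound the *number of symbols* affected: a stretch of $L$ transitions contains at most $L$ symbols. The resulting variance inequality replaces Poissonization.

Our theoretical contributions are this inequality and minimax rates with explicit dependence on the mixing time. Our algorithmic contribution is Filtered Good–Turing (FGT), which learns from the trajectory which counts may be averaged together. The results also cover hidden Markov sources.

## 2. Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants. The letters $c,C$ denote positive absolute constants.

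### 2.1 Markov Sources

Let $Z_1,\dots,Z_n$ be a stationary Markov chain with kernel $P$ on a finite set of arbitrary size. We observe $X_t=\varphi(Z_t)$, where $\varphi$ maps into a finite alphabet $\mathcal X$. Define
$$d(t)=\max_{z,z'}\mathrm{TV}\big(P^t(z,\cdot),P^t(z',\cdot)\big).$$
The source has *mixing time at most* $\tau$, an integer, if $d(\tau)\le1/2$. Submultiplicativity then gives $d(t)\le2^{-\lfloor t/\tau\rfloor}$. Reversibility is not assumed.

### 2.2 Count Probabilities and Competitive Estimation

Let $\mu$ be the law of $X_t$. Let $N_x$ be the number of occurrences of $x$, and let $\Phi_k$ be the number of symbols with count $k$. The *count probabilities* are
$$M_k=\sum_{x}\mu_x\,\mathbb I[N_x=k],\qquad k=0,\dots,n.$$
The coordinate $M_0$ is the missing mass.

An estimate $q$ of $\mu$ is *natural* if it gives equal probabilities to symbols with equal counts. Put $\mu^{\rm nat}_x=M_{N_x}/\Phi_{N_x}$. If a natural $q$ gives total mass $Q_k$ to count $k$, then
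$$\mathrm{KL}(\mu\|q)-\mathrm{KL}(\mu\|\mu^{\rm nat})=\sum_x\mu_x\ln\frac{M_{N_x}}{Q_{N_x}}=\mathrm{KL}(M\|Q).\tag{1}$$
Thus $\mu^{\rm nat}$ is the best natural estimate, and competing with it amounts to estimating $M$ (Orlitsky & Suresh, 2015).

### 2.3 Previous Bounds for Count Probabilities

For independent data, Good–Turing estimates were analyzed by McAllester & Schapire (2000) and Drukh & Mansour (2005). Combined with empirical frequencies, they give error $\widetilde O(n^{-1/6})$ in total variation. Acharya et al. (2013) introduced smoothing across counts. They obtained $\widetilde O(n^{-1/4})$ in total variation and $\widetilde O(n^{-1/2})$ in KL divergence, and showed that both exponents are optimal.

For Markov data, Pananjady et al. (2024) introduced the windowed estimator WingIt, whose squared error for $M_0$ is $\widetilde O(\tau/n)$. Skorski (2026) obtained the sharp order $\tau/n$ for that coordinate. The closest work is that of Nakul et al. (2025). They combine WingIt with empirical frequencies and estimate all of $M$ at rate $n^{-1/6}$, up to logarithmic and mixing-time factors. Their setting of exponentially $\alpha$-mixing processes is broader than ours.

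## 3. A New Bound for Count Probabilities

We state the variance inequality first and the risk bounds second. Proofs are in Appendix B.

### 3.1 Problem Setup

Let $\mathcal R_{\rm TV}(n,\tau)$ be the infimum, over estimators $\widehat M$, of the supremum of $\mathbb E\,\mathrm{TV}(M,\widehat M)$ over all alphabets and all sources with mixing time at most $\tau$. Define $\mathcal R_{\rm KL}(n,\tau)$ in the same way from $\mathbb E\,\mathrm{KL}(M\|\widehat M)$.

A direct bounded-differences argument gives nothing here. One transition can move a symbol of probability $n^{-1/2}$ between groups, so the squared sensitivities sum to at least a constant. We instead use the fact that a local change affects few of the occurrence sets $O_x=\{t:X_t=x\}$. For a random vector $F$, write $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|_2^2$.

**Lemma 3.1 (Bounded differences, symbol by symbol).** *Let $L$ be a positive multiple of $4$, and put $\varepsilon=2^{-\lfloor L/(4\tau)\rfloor}$. For each $x$, let $f_x$ be a function of $O_x$ with values in a common Euclidean space. If $\|\sum_xf_x\|_2\le b$, then*
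$$\operatorname{Var}\sum_xf_x\le10L\sum_x\operatorname{Var}f_x+Cn\varepsilon b^2 .$$

The functions $f_x$ need not be smooth. In particular, they may be indicators of exact counts.

### 3.2 Main Result

Put $a=\lceil\ln^2n\rceil$. The estimator of Section 4 uses a window $L$, which is a multiple of $4$, and cutoffs $A,B$, which are powers of two.

**Theorem 3.2.** *Suppose that $\tau a\le L\le n^{1/3}$ and $La\le A\le B\le\sqrt n$. For every source with mixing time at most $\tau$, FGT satisfies*
$$\mathbb E\,\mathrm{TV}(M,\widehat M)\lesssim\sqrt{\frac\tau B}+A\sqrt{\frac Ln}+\frac{(L^5a^3B)^{1/4}}{\sqrt n},\tag{2}$$
$$\mathbb E\,\mathrm{KL}(M\|\widehat M)\lesssim\ln n\left(\frac\tau B+\frac{LA^2}n+\frac{L\ln n+(L^7a^5/A)^{1/4}}{\sqrt n}\right).\tag{3}$$

Together with the lower bound of Section 5, this gives the minimax rates.

**Corollary 3.3.** *The following hold for all $n$ larger than an absolute constant.*

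1. *If $\tau\le n^{1/6}/\ln^6n$, then $\mathcal R_{\rm TV}(n,\tau)\asymp\sqrt\tau\,n^{-1/4}$.*
2. *One estimator, depending only on $n$, attains this rate for all $\tau\le n^{1/13}$.*
3. *If $\tau\le n^{1/13}$, then $\tau/\sqrt n\lesssim\mathcal R_{\rm KL}(n,\tau)\lesssim\tau\ln^4n/\sqrt n$.*

### 3.3 Key Improvements and Discussion

**Improved sample dependence.** At fixed mixing time, accuracy $\eta$ in total variation needs a trajectory of length $\Theta(\eta^{-4})$. The previous guarantee was $\widetilde O(\eta^{-6})$. The case $\tau=1$ includes independent data, where our expected total variation bound has no logarithmic factor.

**Explicit mixing-time dependence.** The leading term in (2) contains the true mixing time, and the window appears only in the other terms. A generous window therefore does not affect the rate. This is why part 2 needs no estimate of $\tau$.

**Competitive estimation.** On a known alphabet, give $x$ the weight $\widehat M_{N_x}/\Phi_{N_x}$ and normalize. The weights sum to at most one, so normalization can only reduce the loss. By (1), in the range of part 3 the expected regret against the natural oracle is $\widetilde O(\tau/\sqrt n)$. No natural estimator improves on this in the worst case by more than logarithmic factors.

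## 4. FGT: An Algorithm for Good–Turing Estimation under Dependence

Let $\delta_k$ be the $k$-th coordinate vector, and put $\lambda_x=n\mu_x$ and $D_x=\lambda_x-N_x$. Then
$$nM_k=k\Phi_k+\sum_xD_x\,\delta_{N_x}(k).\tag{4}$$
The first term is observed. FGT estimates the mean of the second.

### 4.1 Leaving Out One Burst

For $L<t\le n-2L$, a *burst* of $x$ starts at $t$ if $X_t=x$ and $x$ is absent from both $[t-L,t-1]$ and $[t+L+1,t+2L]$. The burst $\kappa$ consists of the occurrences of $x$ in $[t,t+L]$. Its *window* is $[t-L,t+2L]$. Distinct bursts of $x$ start more than $2L$ steps apart. Define
$$C_x=\sum_{\text{bursts }\kappa\text{ of }x}|\kappa|\big(\delta_{N_x-|\kappa|}-\delta_{N_x}\big),\qquad W_x=N_x\delta_{N_x}+C_x .$$
The vector $n^{-1}\sum_xW_x$ is a variant of WingIt. It has small bias, but its variance is too large at intermediate counts.

### 4.2 Learning a Filter

Fix a prime $p\in(n,2n]$ and index vectors by $\mathbb Z_p$. Let $\Theta=\{0,1/p,\dots,(p-1)/p\}$ and $e(u)=\exp(2\pi iu)$. The Fourier transform is $\mathcal Fv(\theta)=\sum_kv(k)e(\theta k)$ for $\theta\in\Theta$. Write $\langle u\rangle$ for the distance from $u$ to the nearest integer.

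The first $h=\lfloor n/2\rfloor$ observations serve as a pilot sample. Define
$$\psi_x(\theta)=\sum_{\substack{\text{bursts }\kappa\text{ of }x\\ \text{with window in }[1,h]}}\langle\theta|\kappa|\rangle^2,\qquad \widetilde C_x=\mathcal F^{-1}\big(\mathbb I[\psi_x\le a]\cdot\mathcal FC_x\big).$$
The filter is symmetric in $\theta$, so $\widetilde C_x$ is real. If $x$ occurs singly, the filter keeps the frequencies near $0$. If $x$ occurs in pairs, it also keeps those near $1/2$, and so preserves parity.

### 4.3 Assembling the Estimate

Let $N'_x$ be the count of $x$ in the pilot sample.

1. **Small counts.** For $k\le A$, set $n\widetilde M_k=\sum_xW_x(k)$.
2. **Intermediate counts.** For $R=A,2A,\dots,B/2$ and $R<k\le2R$, compute
$$k\Phi_k+\sum_x\mathbb I[R/4\le N'_x\le2R]\,\widetilde C_x(k).$$
Let $n\widetilde M_k$ be the projection of this number onto the interval with center $k\Phi_k$ and radius $\Phi_k\sqrt{Lak}$.
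3. **Large counts.** For $k>B$, set $n\widetilde M_k=k\Phi_k$.
4. **Normalization.** Return the probability vector $\widehat M$ proportional to $(\widetilde M_k+n^{-2})_{k=0}^n$.

The running time is polynomial in $n$. The vector $\widetilde M$ is nonnegative and has total mass at most $3$.

## 5. Tightness of the Rates

**Theorem 5.1.** *For $n$ larger than an absolute constant and $1\le\tau\le\sqrt n$,*
$$\mathcal R_{\rm TV}(n,\tau)\gtrsim\sqrt\tau\,n^{-1/4},\qquad\mathcal R_{\rm KL}(n,\tau)\gtrsim\tau/\sqrt n .$$
*Both bounds hold already for fully observed reversible chains.*

The hard chain has order $\sqrt n$ states and holds each state for a geometric time with mean $\tau$. The random holding times give most states a count of their own. Estimating $M$ then requires estimating individual probabilities, each from about $\sqrt n/\tau$ independent draws. Appendix C gives the proof.

## 6. Conclusion

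Count probabilities can be estimated from Markov data with the same exponents as from independent data. Three difficulties arise. Counts of different symbols are dependent, which Lemma 3.1 controls. Counts may lie on unknown lattices, which the learned filters respect. Finally, Lemma 3.1 alone loses a factor $L$ in the variance. The Fourier analysis in Appendix B.5 confines that loss to a small set of frequencies.

Several limitations remain. We have not proved that Theorem 5.1 is tight beyond the ranges of Corollary 3.3, and the KL bounds differ by logarithmic factors. The proof uses the Markov property of the hidden chain, so it does not cover all $\alpha$-mixing processes. We have not optimized constants or tested the estimator empirically.

## References

- Acharya, J., Jafarpour, A., Orlitsky, A., and Suresh, A. T. Optimal probability estimation with applications to prediction and classification. *COLT*, 2013.
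- Aldous, D. *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.
- Drukh, E. and Mansour, Y. Concentration bounds for unigram language models. *JMLR*, 2005.
- Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.
- Good, I. J. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.
- Halász, G. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 1977.
- McAllester, D. and Schapire, R. On the convergence rate of Good–Turing estimators. *COLT*, 2000.
- Nakul, M., Muthukumar, V., and Pananjady, A. Estimating stationary mass, frequency by frequency. arXiv:2503.12808, 2025.
- Orlitsky, A. and Suresh, A. T. Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*, 2015.
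- Pananjady, A., Muthukumar, V., and Thangaraj, A. Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence. *JMLR*, 2024.
- Paulin, D. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 2015.
- Skorski, M. Leave-window-out: Optimal variance and estimation rates for Markovian missing mass. arXiv:2612.00443, 2026.
- Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.
- Zitouni, A., Hennequin, M., Agoun, J., Horache, R., Kabachi, N., and Rivasplata, O. PAC-Bayesian reinforcement learning trains generalizable policies. arXiv:2510.10544, 2025.

## A. Mathematical Tools

Put $g=L/4$ and $\varepsilon=2^{-\lfloor g/\tau\rfloor}$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^Ce^{-ca})$. This property survives multiplication by any fixed power of $n$. Under the hypotheses of Theorem 3.2, $\varepsilon$ is negligible.

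We may assume that $n$ is large. Indeed $\widehat M_k\ge1/(4n^2)$, so both losses are bounded when $n$ is bounded.

The first two lemmas are standard blocking arguments (Yu, 1994).

**Lemma A.1 (Decoupling).** *Consider $r$ time intervals, each starting at least $g$ steps after the previous one ends. The joint law of the corresponding pieces of $Z$ is within $(r-1)\varepsilon$, in total variation, of the product of their laws.*

*Proof.* Given the earlier pieces, the first state of the next piece has a law within $d(g)\le\varepsilon$ of the stationary law. Induct on $r$. ∎

**Lemma A.2 (Local sums).** *Let $V_t$ be a real function of $(Z_s)_{|s-t|\le2L}$. Suppose that $\sum|V_t|\le b\le n$ over any $L$ consecutive times. Put $S=\sum_{t\le n}V_t$ and $m=\sum_t\mathbb E|V_t|$. Then, for $u>0$,*
$$\operatorname{Var}S\le6bm+\mathrm{negl},\qquad\Pr(|S-\mathbb ES|\ge u)\le C\exp\Big(-\frac{cu^2}{b(m+u)}\Big)+\mathrm{negl}.$$

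*Proof.* Cut time into blocks of length $L$ and group the blocks by index modulo $6$. By Lemma A.1, the block sums in a group are within $n\varepsilon$ of being independent. Each is bounded by $b$, and the second moments of all blocks sum to at most $bm$. Apply additivity of variance and Bernstein's inequality in each group. ∎

**Lemma A.3 (Covariances of counts).** *We have $\operatorname{Var}N_x\le4\tau\lambda_x$ and $\sum_{x,x'}|\operatorname{Cov}(N_x,N_{x'})|\le8\tau n$.*

*Proof.* Given $X_s=x$, the law of $X_{s+t}$ is within $d(t)$ of $\mu$. Expand the covariances over pairs of times and use $\sum_{t\ge0}d(t)\le2\tau$. ∎

Write $\mathbb E_\theta$ and $\Pr_\theta$ for the uniform distribution on $\Theta$. Parseval's identity reads $\|v\|_2^2=\mathbb E_\theta|\mathcal Fv(\theta)|^2$.

**Lemma A.4 (Few resonant frequencies).** *Let $(\rho_m)_{0<|m|<p}$ be nonnegative weights with total $K\in(0,n]$, and put $w=\sqrt{8a/K}$. Call $\theta$ resonant if the indices $m$ with $\langle\theta m\rangle\le w$ carry weight at least $K/4$. Then $\Pr_\theta(\theta\text{ is resonant})\lesssim\sqrt{a/K}$. Every other $\theta$ satisfies $\sum_m\rho_m\langle\theta m\rangle^2\ge6a$.*

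*Proof.* Since $p$ is prime, $\Pr_\theta(\langle\theta m\rangle\le w)\le2w+1/p\le3w$ for each $m$. Markov's inequality gives the first claim. For the second, the sum is at least $(3K/4)w^2=6a$. ∎

## B. Derivation of the Risk Bounds

### B.1 The bounded-differences property

*Proof of Lemma 3.1.* The argument is related to the theory of read-$k$ families (Gavinsky et al., 2015). Here the set of functions affected by a segment is random.

*One segment.* Consider a random string of length at most $L$. Let $\gamma_x$ be a centered function of the positions of $x$ in the string.

Fewer than $2L$ symbols appear with probability greater than $1/2$. Over these symbols, Cauchy–Schwarz gives $\mathbb E\|\sum\gamma_x\|^2\le2L\sum\mathbb E\|\gamma_x\|^2$.

For any other symbol, let $v_x$ be the value of $\gamma_x$ when $x$ is absent. Then $\|v_x\|^2\le2\mathbb E\|\gamma_x\|^2$. At most $L$ of the differences $\gamma_x-v_x$ are nonzero at once. Over these symbols, therefore,
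$$\mathbb E\Big\|\sum\gamma_x\Big\|^2\le\mathbb E\Big\|\sum(\gamma_x-v_x)\Big\|^2\le L\sum\mathbb E\|\gamma_x-v_x\|^2\le3L\sum\mathbb E\|\gamma_x\|^2.$$
The triangle inequality and Cauchy–Schwarz combine the two classes with constant $5L$.

*Many segments.* Put $F=\sum_xf_x$. Let $\mathcal G_1$ be generated by the states at times $0$ modulo $L$, and $\mathcal G_2$ by those at times $L/2$ modulo $L$. Given $\mathcal G_j$, the remaining segments are independent. Reveal them in order. Given the earlier segments, the next Doob increment of $f_x$ is a centered function of the positions of $x$ in the next segment. Summing the one-segment inequality gives
$$\operatorname{Var}(F\mid\mathcal G_j)\le5L\sum_x\operatorname{Var}(f_x\mid\mathcal G_j).\tag{5}$$

*Removing the conditioning.* Center $F$ and put $F_j=\mathbb E[F\mid\mathcal G_j]$. By Lemma A.1, the states at multiples of $L/2$ are within $n\varepsilon$ of being independent. Hence $|\mathbb E[F_1\cdot F_2]|\lesssim n\varepsilon b^2$. Expanding $\mathbb E\|F-F_1-F_2\|^2\ge0$ gives
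$$\operatorname{Var}F\le\mathbb E\operatorname{Var}(F\mid\mathcal G_1)+\mathbb E\operatorname{Var}(F\mid\mathcal G_2)+2\,\mathbb E[F_1\cdot F_2].$$
Now apply (5) and $\mathbb E\operatorname{Var}(f_x\mid\mathcal G_j)\le\operatorname{Var}f_x$. ∎

### B.2 A good event

Let $\mathcal E$ be the event that, for all $x$, both $N_x$ and $2N_x'$ are within $(\sqrt{La\lambda_x}+La)/100$ of $\lambda_x$.

Its complement has negligible probability. To see this, apply Lemma A.2 with $b=L$ to each of the at most $n$ symbols with $\lambda_x\ge1$. Pack the other symbols into at most $n+1$ sets, each of expected total count at most $2$, and apply the lemma to those totals.

Let $R\ge La$. On $\mathcal E$, both deviations are at most $(\lambda_x+R)/50$, and the following implications hold.

- **(E1)** If $N_x\le3R$, then $\lambda_x\le4R$.
- **(E2)** If $R<N_x\le3R$, then $R/4\le N_x'\le2R$. The latter condition implies $R/4\le\lambda_x\le8R$.
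- **(E3)** If $N_x=k\ge La$, then $k/2\le\lambda_x\le2k$ and $|D_x|\le\sqrt{Lak}$.

### B.3 The bias of leaving out a burst

Define bursts of a set $U\subseteq\mathcal X$ by treating $U$ as one symbol. An occurrence of $U$ that lies in no such burst is *stray*.

**Lemma B.1.**

*(a) The expected number of stray occurrences of $U$ is at most $CL\big(n\mu(U)^2+\mu(U)\big)+\mathrm{negl}$.*

*(b) If $\Lambda\ge1$ and $\lambda_x\le\Lambda$ for all $x\in\mathcal Y$, then $\big\|\mathbb E\sum_{x\in\mathcal Y}(W_x-\lambda_x\delta_{N_x})\big\|_1\lesssim L\Lambda$.*

*Proof.* Fix $2L<t\le n-2L$. Suppose that $X_t\in U$ and that $U$ does not occur at any $s$ with $L/2<|s-t|\le2L$. Then the first occurrence in $[t-L/2,t]$ starts a burst. That burst consists exactly of the occurrences in $[t-L/2,t+L/2]$.

Let $X^\circ\sim\mu$ be independent of the trajectory. By Lemma A.1, replacing $X_t$ by $X^\circ$ changes its joint law with $(X_s)_{|s-t|>L/2}$ by at most $3\varepsilon$. So $t$ is a stray occurrence with probability at most $4L\mu(U)^2+3\varepsilon$. The $4L$ remaining times contribute at most $4L\mu(U)$. This proves (a).

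For (b), let $b_t$ be the size of the burst of $X_t$ containing $t$, or $0$ if there is none. Then
$$\sum_{x\in\mathcal Y}W_x=\sum_t\mathbb I[X_t\in\mathcal Y]\,\delta_{N_{X_t}-b_t}.$$
Let $N^t_x$ count $x$ outside $[t-L/2,t+L/2]$. In the $t$-th term, make three replacements.

1. Replace $N_{X_t}-b_t$ by $N^t_{X_t}$. This changes the term with probability at most $4L\Lambda/n+3\varepsilon$.
2. Replace $X_t$ by $X^\circ$. This changes its law by at most $3\varepsilon$.
3. Replace $N^t_{X^\circ}$ by $N_{X^\circ}$. This changes the term with probability at most $(L+1)\Lambda/n$.

The resulting term has mean $\mathbb E\sum_{x\in\mathcal Y}\mu_x\delta_{N_x}$. Sum over $t$. The $4L$ remaining times add $O(L)$. ∎

### B.4 From bursts to characteristic functions

The next lemma treats bursts as nearly independent clumps, in the spirit of Aldous (1989). Its combination with Lemma A.4 follows the Fourier approach to anticoncentration (Halász, 1977).

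Let $\mu(U)\le8/\sqrt n$, and let $y$ equal $\pm1$ on $U$ and $0$ elsewhere. The *signed size* of a burst of $U$ at $t$ is $\sum_{s=t}^{t+L}y(X_s)$. Define
$$\rho_m=n\Pr(\text{a burst of }U\text{ with signed size }m\text{ starts at }t),\qquad\Psi(\theta)=\sum_m\rho_m\langle\theta m\rangle^2 .$$
By stationarity, these do not depend on $t\in(L,n-2L]$.

**Lemma B.2.** *Let $V$ be a complex random variable with $|V|\le1$. Suppose it is determined by the states in $[1,h]$ and in two further fixed intervals of length at most $4L$. Then*
$$\Big|\mathbb E\Big[V\,e\Big(\theta\sum_{t\le n}y(X_t)\Big)\Big]\Big|\le Ce^{-c\Psi(\theta)}+\mathrm{negl}.$$

*Proof.* Choose $\nu\ge cn/L$ intervals of $8L+1$ times each, called cells. Take them at least $L$ apart and disjoint from the times that determine $V$. Condition on all states outside the interiors of the cells. The interiors are then independent, and the law of each depends only on its two endpoint states.

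For one cell, let $S$ be the sum of $y$ over its interior, and put
$$\chi=\big|\mathbb E[e(\theta S)\mid\text{endpoints}]\big|,\qquad p_0=\Pr(S=0\mid\text{endpoints}).$$
The quantity to be bounded is at most the expected product of the variables $\chi$ over the cells. By Lemma A.1, this is at most $(\mathbb E\chi)^\nu+\mathrm{negl}$.

Let $S'$ be a conditionally independent copy of $S$. Then $1-\chi^2$ is the conditional mean of $1-\cos2\pi\theta(S-S')$. Restrict to $S'=0$ and use $1-\cos2\pi u\ge8\langle u\rangle^2$. Since $1-\chi\ge(1-\chi^2)/2$, we get
$$1-\mathbb E\chi\ge4\,\mathbb E\big[p_0\langle\theta S\rangle^2\big].\tag{6}$$

Relabel the cell as $[0,8L]$, fix $t\in(3L,4L]$, and call $[t,t+L]$ the core. Put
$$\xi=\mathbb I[X_t\in U]\Big\langle\theta\sum_{s=t}^{t+L}y(X_s)\Big\rangle^2 .$$
For $0\le j\le4$, let $Q_j$ be the event that $U$ is absent at distances $1,\dots,jg$ from the core. Let $Q_*$ be the event that $p_0\ge1/2$ and that $U$ is absent from the cell outside the core. Write $q_j=\mathbb E[\xi\mathbb I_{Q_j}]$ and $q_*=\mathbb E[\xi\mathbb I_{Q_*}]$. Then $q_0\le\mu(U)$ and $q_4=\Psi(\theta)/n$.

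On $Q_{j+1}\setminus Q_*$, either $p_0<1/2$, or $U$ occurs in the cell at distance greater than $(j+1)g$ from the core. Since $\Pr(p_0<1/2)\le2\Pr(S\ne0)$, the union of these two events has probability at most
$$\beta:=25L\mu(U)\lesssim n^{-1/6}.$$
The times that determine this union are at least $g$ away from those that determine $\xi\mathbb I_{Q_j}$. Lemma A.1 therefore gives
$$q_{j+1}\le q_*+\beta q_j+3\varepsilon\qquad(0\le j\le3).$$
Iterating yields $q_4\le2q_*+\beta^4\mu(U)+6\varepsilon\le2q_*+1/n$. Hence $q_*\ge(\Psi(\theta)-1)/(2n)$.

On $Q_*\cap\{X_t\in U\}$, the time $t$ is the first occurrence of $U$ in the cell, and $\xi=\langle\theta S\rangle^2$. These events are disjoint for the $L$ choices of $t$. So (6) gives $1-\mathbb E\chi\ge L(\Psi(\theta)-1)/n$. Raising $\mathbb E\chi$ to the power $\nu$ completes the proof. ∎

### B.5 Intermediate counts

Fix $R\in\{A,2A,\dots,B/2\}$. Put $I=(R,2R]$ and $\mathcal X_R=\{x:R/4\le\lambda_x\le8R\}$, so that $|\mathcal X_R|\le4n/R$. Define
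$$s_x=\mathbb I[R/4\le N'_x\le2R],\qquad Y=\sum_{x\in\mathcal X_R}s_x\widetilde C_x,\qquad F=\sum_{x\in\mathcal X_R}D_x\delta_{N_x}.$$
On $\mathcal E$, (4) and (E2) show that the error before projection is $Y(k)-F(k)$. By (E3), the projection interval contains $nM_k$. Thus
$$n|\widetilde M_k-M_k|\le|Y(k)-F(k)|\qquad\text{on }\mathcal E,\text{ for }k\in I.\tag{7}$$

For $x\in\mathcal X_R$, take $y=\mathbb I_{\{x\}}$ in Appendix B.4. Let $\Psi_x$ be the resulting function, $K_x$ the total weight, and $\Theta_x$ the resonant set of Lemma A.4. By Lemma B.1(a), the expected number of stray occurrences of $x$ is at most $\lambda_x/2$. Bursts have size at most $L+1$, so $K_x\gtrsim R/L$. Therefore
$$\Pr\nolimits_\theta(\Theta_x)\lesssim\sqrt{La/R}.\tag{8}$$

We also have $\mathbb E\psi_x(\theta)=(h-3L)\Psi_x(\theta)/n$, which lies between $\Psi_x(\theta)/3$ and $\Psi_x(\theta)/2$. Apply Lemma A.2 with $b=1$. Except with negligible probability,
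$$\text{the filter keeps }\theta\text{ if }\Psi_x(\theta)\le a,\quad\text{and removes }\theta\text{ if }\Psi_x(\theta)\ge6a.\tag{9}$$

**Step 1: the bias.** By definition,
$$\mathcal FC_x(\theta)=e(\theta N_x)\sum_\kappa|\kappa|\big(e(-\theta|\kappa|)-1\big).\tag{10}$$
We claim that $\mathbb E\big[s_x\mathbb I[\psi_x(\theta)>a]\,\mathcal FC_x(\theta)\big]$ is negligible for every $\theta$. If $\Psi_x(\theta)\le a$, this follows from (9). Otherwise, write (10) as a sum over the starting time of the burst. The coefficient of $e(\theta N_x)$ in each term is $O(L)$, and it depends only on the pilot sample and one window. Lemma B.2 then proves the claim.

By Fourier inversion, $\mathbb E[s_x(\widetilde C_x-C_x)]$ is negligible. If $C_x$ is nonzero somewhere on $I$, then $R<N_x\le3R$. So (E2) gives $s_xC_x=C_x$ on $I$ whenever $\mathcal E$ holds. Since $C_x-D_x\delta_{N_x}=W_x-\lambda_x\delta_{N_x}$, Lemma B.1(b) yields
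$$\sum_{k\in I}|\mathbb EY(k)-\mathbb EF(k)|\lesssim LR.\tag{11}$$

**Step 2: the variance of the estimate.** Cauchy–Schwarz in (10) gives
$$|\mathcal FC_x(\theta)|^2\lesssim LN_x\sum_\kappa\langle\theta|\kappa|\rangle^2 .$$
Since $N_x\lesssim R$ on $\mathcal E$, the mean of this quantity is at most $CLR\,\Psi_x(\theta)+\mathrm{negl}$. By (9), only frequencies with $\Psi_x(\theta)<6a$ contribute more than a negligible amount after filtering. These frequencies lie in $\Theta_x$. Parseval's identity and (8) give
$$\mathbb E\|\widetilde C_x\|_2^2\lesssim LRa\sqrt{La/R}.$$
Each $s_x\widetilde C_x$ is a function of $O_x$, and $\|Y\|_2\le2n$. Lemma 3.1 gives
$$\operatorname{Var}Y\lesssim L^{5/2}a^{3/2}\,n/\sqrt R.\tag{12}$$

**Step 3: the variance of the target.** We show that
$$\operatorname{Var}F\lesssim\tau n+L^{5/2}n/\sqrt R.\tag{13}$$
By Parseval's identity,
$$\operatorname{Var}F=\mathbb E_\theta\operatorname{Var}\sum_{x\in\mathcal X_R}D_x\,e(\theta N_x).$$
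For each $\theta$, split the sum according to whether $\theta\in\Theta_x$. This costs a factor $2$.

For the symbols with $\theta\in\Theta_x$, use Lemma 3.1, Lemma A.3 and (8). Up to a negligible term, their contribution is at most
$$10L\sum_{x\in\mathcal X_R}\Pr\nolimits_\theta(\Theta_x)\operatorname{Var}N_x\lesssim L\tau n\sqrt{La/R}\le L^{5/2}n/\sqrt R.$$

For the other symbols, bound the variance by the second moment. Their contribution is at most
$$\sum_{x,x'\in\mathcal X_R}\mathbb E_\theta\big[\mathbb I[\theta\notin\Theta_x]\,|\Gamma_{xx'}(\theta)|\big],\qquad\Gamma_{xx'}(\theta)=\mathbb E\big[D_xD_{x'}\,e(\theta(N_x-N_{x'}))\big].$$
The diagonal terms sum to at most $4\tau n$.

For $x\ne x'$, take $y=\mathbb I_{\{x\}}-\mathbb I_{\{x'\}}$ in Appendix B.4, and call the resulting function $\Psi_{xx'}$. The product $D_xD_{x'}$ is a sum of $n^2$ bounded terms, each depending on two times. By Lemma B.2,
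$$\Gamma_{xx'}(\theta)\text{ is negligible whenever }\Psi_{xx'}(\theta)\ge a.\tag{14}$$

Call $x'$ a *companion* of $x$ if, given that a burst of $x$ starts at $t$, the symbol $x'$ appears in its window with probability greater than $1/2$. Each $x$ has at most $2(3L+1)$ companions.

Suppose first that $x'$ is not a companion of $x$ and that $\theta\notin\Theta_x$. Then at least a quarter of the weight $K_x$ comes from bursts whose window avoids $x'$ and whose size $m$ has $\langle\theta m\rangle^2>8a/K_x$. These are also bursts of $\{x,x'\}$, with signed size $m$. Hence $\Psi_{xx'}(\theta)\ge2a$, and (14) applies.

Now suppose that $x'$ is a companion of $x$. Let $K'$ be the total weight of the bursts of $\{x,x'\}$ with nonzero signed size, and put $v=\operatorname{Var}(N_x-N_{x'})$. We bound $v$ in two ways.

- Lemma A.3 gives $v\lesssim\tau R$.
- The difference $N_x-N_{x'}$ is the sum of the signed burst sizes and the signed stray occurrences. This is a local sum with $b\le2L+1$. Since $R^2\le n$, Lemma B.1(a) bounds the expected sum of absolute values by $CL(K'+1)$. Lemma A.2 then gives $v\lesssim L^2(K'+1)$.

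The geometric mean of these bounds gives $v\lesssim L\sqrt{\tau R(K'+1)}$. For every $\theta$,
$$|\Gamma_{xx'}(\theta)|\le\tfrac12(\operatorname{Var}N_x+\operatorname{Var}N_{x'})=\operatorname{Cov}(N_x,N_{x'})+\tfrac12v .$$
By Lemma A.4 and (14), $\Gamma_{xx'}$ is negligible outside a fraction $O(\sqrt{a/(K'+1)})$ of the frequencies. This is trivially true when $K'<1$. Therefore
$$\mathbb E_\theta|\Gamma_{xx'}(\theta)|\le|\operatorname{Cov}(N_x,N_{x'})|+CL\sqrt{\tau aR}.$$
There are $O(Ln/R)$ companion pairs, and $\tau a\le L$. Summing over them with Lemma A.3 proves (13).

**Step 4: combining the bounds.** The band $I$ has $R$ coordinates. Apply Cauchy–Schwarz to the centered part of (7), and use (11)–(13). This gives
$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{k\in I}|\widetilde M_k-M_k|\Big]\lesssim\sqrt{\frac{\tau R}n}+\frac{(L^5a^3R)^{1/4}}{\sqrt n}.\tag{15}$$
The bias $LR/n$ is absorbed by the last term because $R\le\sqrt n$.

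### B.6 The final bound

*Proof of Theorem 3.2.* Put $H_k=(\widetilde M_k^{1/2}-M_k^{1/2})^2$. Both $\sum_kH_k$ and $\|\widetilde M-M\|_1$ are at most $4$, so the complement of $\mathcal E$ contributes a negligible amount.

*Small counts.* For $k\le A$, a symbol contributes to $\widetilde M_k$ or $M_k$ only if $N_x\le3A$. On $\mathcal E$, (E1) lets us restrict to $\mathcal Y=\{x:\lambda_x\le4A\}$.

Let $G$ be either $\sum_{x\in\mathcal Y}W_x(k)$ or $\sum_{x\in\mathcal Y}\lambda_x\mathbb I[N_x=k]$. Its summands lie in $[0,4A]$, so Lemma 3.1 gives $\operatorname{Var}G\lesssim LA\,\mathbb EG+\mathrm{negl}$. Hence
$$\mathbb E\big(\sqrt G-\sqrt{\mathbb EG}\big)^2\le\min\{\operatorname{Var}G/\mathbb EG,\ 2\mathbb EG\}\lesssim LA.$$
By Lemma B.1(b), the two vectors of means differ by $O(LA)$ in $\ell_1$. Also $(\sqrt u-\sqrt v)^2\le|u-v|$. It follows that
$$\mathbb E\sum_{k\le A}H_k\lesssim LA^2/n.$$
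By Cauchy–Schwarz, the expected $\ell_1$ error on these counts is $O(A\sqrt{L/n})$.

*Large counts.* On $\mathcal E$, only symbols with $\lambda_x\ge B/2$ contribute. There are at most $2n/B$ of them. By Lemma A.3, the expected $\ell_1$ error is at most
$$\frac1n\sum_{\lambda_x\ge B/2}\mathbb E|D_x|\lesssim\sqrt{\tau/B}.$$
The function $(\sqrt u-\sqrt v)^2$ is subadditive, so the contribution to $\mathbb E\sum_kH_k$ is at most
$$\sum_{\lambda_x\ge B/2}\frac{\mathbb ED_x^2}{n\lambda_x}\lesssim\tau/B.$$

*Intermediate counts.* Summing (15) over the bands gives expected $\ell_1$ error of order at most
$$\sqrt{\tau B/n}+(L^5a^3B)^{1/4}/\sqrt n,$$
and the first term is at most $\sqrt{\tau/B}$.

Let $k\in(R,2R]$. If $\Phi_k=0$, then $H_k=0$. Otherwise, on $\mathcal E$, (E3) and the projection give
$$M_k\ge\frac{k\Phi_k}{2n},\qquad|\widetilde M_k-M_k|\le\frac{2\Phi_k\sqrt{Lak}}n.$$
Hence
$$H_k\le\frac{(\widetilde M_k-M_k)^2}{M_k}\le4\sqrt{La/R}\,|\widetilde M_k-M_k|.$$
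Apply (15) on the $O(\ln n)$ bands and use $\tau a\le L$. The contribution to $\mathbb E\sum_kH_k$ is of order at most
$$\frac{L\ln n+(L^7a^5/A)^{1/4}}{\sqrt n}.$$

*Normalization.* Adding $n^{-2}$ to each coordinate moves the vector by $O(1/n)$, both in $\ell_1$ and in squared Hellinger distance. Normalizing at most doubles the $\ell_1$ distance to $M$. This proves (2).

Normalizing also at most doubles the Euclidean distance between the vectors of square roots. Finally, $M_k/\widehat M_k\le4n^2$, and
$$u\ln u-u+1\lesssim(\ln n)(\sqrt u-1)^2\qquad\text{for }0\le u\le4n^2 .$$
Thus $\mathrm{KL}(M\|\widehat M)\lesssim(\ln n)\big(\sum_kH_k+1/n\big)$, which proves (3). ∎

### B.7 Optimization of the bound

*Proof of Corollary 3.3.* The lower bounds come from Theorem 5.1. Take $B$ to be the largest power of two not exceeding $\sqrt n$.

For parts 1 and 3, take $L=4\tau a$ and $A\asymp n^{1/4}/\sqrt a$. These choices satisfy the hypotheses of Theorem 3.2 for large $n$. The right side of (2) has order
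$$\sqrt\tau\,n^{-1/4}\big(1+\tau^{3/4}a^2n^{-1/8}\big),$$
and the bracket is bounded when $\tau\le n^{1/6}/\ln^6n$. The right side of (3) has order
$$\frac{\tau\ln n}{\sqrt n}\big(a\ln n+\tau^{3/4}a^{25/8}n^{-1/16}\big),$$
and the second term in the bracket is bounded when $\tau\le n^{1/13}$.

For part 2, take $L\asymp n^{1/11}$ and $A\asymp n^{1/5}$. The hypotheses then hold for all $\tau\le n^{1/13}$ when $n$ is large, and the last two terms of (2) are $O(n^{-1/4})$. ∎

## C. Derivation of the Lower Bound

*Proof of Theorem 5.1.* Let $J=\lfloor\sqrt n/20\rfloor$, and take the states $(j,+)$ and $(j,-)$ for $1\le j\le J$. Draw $u_1,\dots,u_J$ independently and uniformly from $[0,1]$. Set
$$\mu_{(j,+)}=u_j/J,\qquad\mu_{(j,-)}=(1-u_j)/J.$$
The chain starts from $\mu$. At each step it redraws its state from $\mu$ with probability $1/\tau$, and otherwise stays put. It is reversible, and $d(\tau)\le(1-1/\tau)^\tau\le1/2$.

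**Reduction to one coordinate.** Reveal the redraw times to the estimator. They divide the trajectory into $T\sim1+\mathrm{Bin}(n-1,1/\tau)$ runs. Let $T_j$ be the number of runs with label $j$, and let $T_j^+$ be the number of these with sign $+$. The posterior law of $u_j$ is $\mathrm{Beta}(1+T_j^+,\,1+T_j-T_j^+)$.

Call $j$ *hard* if the following three conditions hold.

1. $T_j/4\le T_j^+\le3T_j/4$.
2. $T_j\le40n/(\tau J)$.
3. No other state has the same count as $(j,+)$.

Hardness is determined by the revealed data. For a hard $j$, the coordinate of $M$ with index $N_{(j,+)}$ equals $u_j/J$. Distinct hard labels give distinct coordinates. By Stirling's formula and conditions 1 and 2, the posterior density of $u_j$ is $O(\sqrt{n/(\tau J)})$. Every estimate of $u_j$ therefore has posterior absolute error $\gtrsim\sqrt{\tau J/n}$. By symmetry,
$$\mathbb E\|\widehat M-M\|_1\gtrsim\sqrt{\tau J/n}\;\Pr(1\text{ is hard}).\tag{16}$$

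**The first two conditions.** The inequality $\mathbb E[1/(1+\mathrm{Bin}(m,q))]\le1/((m+1)q)$ gives
$$\mathbb E\Big[\frac1{T_1+1}\,\Big|\,T\Big]\le\frac JT,\qquad\mathbb E\frac1{T_1+1}\le\frac{J\tau}n\le0.05.\tag{17}$$
Given $T_1$, the variable $T_1^+$ is uniform on $\{0,\dots,T_1\}$. Condition 1 thus has conditional probability at least $1/3$ unless $T_1=1$. By (17), $\Pr(T_1=1)\le0.1$. So condition 1 has probability at least $0.3$.

Since $\mathbb ET_1\le2n/(\tau J)$, condition 2 fails with probability at most $0.05$.

**The third condition.** Given $T$, the run lengths form a uniform composition of $n$ into $T$ parts, independent of the labels and signs. This remains true after reordering the runs by their labels and signs. Place the runs of $(1,+)$ first and those of $(1,-)$ next.

Given the composition and $T_1$, each of the events $N_{(1,+)}=0$ and $N_{(1,+)}=N_{(1,-)}$ holds for at most one value of $T_1^+$. By (17), their probabilities sum to at most $0.1$. Also $\Pr(N_{(1,+)}>n/3)\le3/(2J)\le0.01$ for large $n$.

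Now fix a state $x'$ with another label, and place its runs last. Condition on $T$, on $T_1$, on the number of runs of $x'$, and on $N_{x'}=k\in[1,n/3]$. The remaining lengths form a uniform composition of $n-k$. The integer $k$ is one of its partial sums with probability at most $T/(n-k-1)\le2T/n$. In that case, at most one value of $T_1^+$ gives $N_{(1,+)}=k$. By (17),
$$\Pr\big(N_{(1,+)}=N_{x'}\in[1,n/3]\big)\le2J/n .$$
A union bound over $x'$ gives $4J^2/n\le0.01$. So condition 3 fails with probability at most $0.12$.

**Conclusion.** Label $1$ is hard with probability at least $0.3-0.05-0.12=0.13$. By (16), the Bayes risk in total variation is $\gtrsim\sqrt\tau\,n^{-1/4}$, and the minimax risk is at least as large. Pinsker's and Jensen's inequalities give
$$\mathbb E\,\mathrm{KL}(M\|\widehat M)\ge2\big(\mathbb E\,\mathrm{TV}(M,\widehat M)\big)^2\gtrsim\tau/\sqrt n .\qquad∎$$
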